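# The Optimal Error Bound Exponent for Monotone Polynomial Complementarity Problems over a Polyhedral Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solvable generalized nonlinear complementarity problems in $n$ variables over a polyhedral cone. One mapping is affine and surjective, the other is polynomial of degree at most $d\ge2$, and the pair is required to be monotone only where the affine mapping takes values in the cone. We determine the worst-case Hölder exponent of error bounds on bounded sets. It is $1/E$ for the infeasibility-plus-gap residual and $1/(E-1)$ for the natural residual, where $E=2d^{n/2}$ for even $n$ and $E=(d+1)d^{(n-1)/2}$ for odd $n$. Both values are attained for every $n$ and $d$. The first bound holds on the whole space with a polynomial weight. If the solution set is bounded, it holds without the weight, but with an added linear term, at all points mapped into the cone. If a nondegenerate solution exists, the exponent $1/(d+1)$ is valid in every dimension.

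## 1. Introduction

For matrices $A$ and $B$ with $m$ columns, consider the polyhedral cone $\mathcal K=\{v\in\mathbb R^m: Av\ge0,\ Bv=0\}$ and its dual $\mathcal K^\circ=\{A^\top\lambda_1+B^\top\lambda_2:\lambda_1\ge0\}$. Given $F,G:\mathbb R^n\to\mathbb R^m$, the generalized nonlinear complementarity problem (GNCP) asks for $x$ with
$$F(x)\in\mathcal K,\qquad G(x)\in\mathcal K^\circ,\qquad F(x)^\top G(x)=0. \tag{1}$$
We denote its solution set by $X^*$. An error bound estimates $\operatorname{dist}(x,X^*)$ by a computable residual [1, Chapter 6]. The two standard residuals are
$$\begin{aligned}s(x)&=\operatorname{dist}(F(x),\mathcal K)+\operatorname{dist}(G(x),\mathcal K^\circ)+[F(x)^\top G(x)]_+,\\ r(x)&=\|F(x)-\Pi_{\mathcal K}(F(x)-G(x))\|.\end{aligned}\tag{2}$$
The second is called the natural residual.

For monotone linear complementarity problems, Mangasarian and Shiau [2] proved a global bound of the form $C(s+s^{1/2})$. The root can be removed when a nondegenerate solution exists [3], and these results were extended to the linear GNCP in [4]. For nonlinear mappings, explicit bounds have usually required some form of strong monotonicity [5, 6]. Our starting point is the paper of Sun and Wang [7]. It brings the error bound of Wang and Pang [8] for convex quadratic systems to bear on the GNCP, and it closes by asking for error bounds and convergence rates under milder conditions.

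When the data are polynomial, a Hölder error bound always holds on bounded sets [9]. The explicit exponents in [10–12] make no use of monotonicity, and their reciprocals grow at least like $(3d-3)^{n-1}$. For systems of convex polynomial inequalities, the exponent was improved in [13], and the optimal value $d^{-n}$ was recently found in [14]. Those results do not cover (1), because monotonicity makes neither the constraint $G(x)\in\mathcal K^\circ$ nor the gap $F(x)^\top G(x)$ convex. To our knowledge, the optimal exponent for monotone polynomial problems has not been determined before.

In this paper we determine it when $F$ is affine and surjective and $G$ is a polynomial of degree at most $d$, monotone with respect to $F$ on $\{x:F(x)\in\mathcal K\}$. This includes the classical monotone complementarity problem with polynomial data. Put
$$E(n,d)=\begin{cases}2d^{\,n/2},& n\text{ even},\\ (d+1)\,d^{\,(n-1)/2},& n\text{ odd}.\end{cases}\tag{3}$$
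If $X^*\neq\emptyset$ and $d\ge2$, we prove that on every bounded set
$$\operatorname{dist}(x,X^*)\le C\,s(x)^{1/E(n,d)},\qquad \operatorname{dist}(x,X^*)\le C\,r(x)^{1/(E(n,d)-1)}$$
(Theorem 10), and that neither exponent can be improved for any $n$ and $d$ (Theorem 14). Thus monotonicity replaces the value $d^n$, which is unavoidable for general polynomial problems, by roughly its square root. For $d=1$, formula (3) gives the exponent $1/2$ of [2]. We also obtain global versions of the first bound, and a bound for each individual problem in terms of a singularity degree. The upper bounds are proved for variational inequalities over arbitrary polyhedra.

The proof shows that a curve of approximate solutions spans a flag of subspaces on which the monotonicity inequality becomes an equality. On such a subspace the constraints are concave. Each loss of a factor $d$ then uses up two dimensions: one direction of the flag and one multiplier. The reduction through multipliers is modelled on facial reduction and the singularity degree [8, 15, 16]. Comparing polynomial coefficients on boxes inside convex sublevel sets is in the spirit of McNeal [17]. The extremal examples are built on a classical chain of powers (see [13, 18]).

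We write $\|\cdot\|$ for the Euclidean norm, $B_\rho$ for the closed ball of radius $\rho$ about the origin, $\Pi$ for the Euclidean projection, and $[a]_+=\max\{a,0\}$. The symbols $\operatorname{aff}$, $\operatorname{ri}$ and $\operatorname{lin}$ denote affine hull, relative interior and lineality space. The tangent and normal cones of $P$ at $x$ are $T_P(x)$ and $N_P(x)$. Constants $C$ may depend on the data and may change from line to line.

## 2. Error Bound for Monotone Polynomial Variational Inequalities

Throughout this section we make the following assumption.

**Assumption 1.** $P\subset\mathbb R^n$ is a polyhedron, and $H:\mathbb R^n\to\mathbb R^n$ is a polynomial mapping of degree at most $d$, where $d\ge1$. Moreover $\langle H(x)-H(y),x-y\rangle\ge0$ for all $x,y\in P$, and the set
$$X^*=\{x\in P:\ \langle H(x),y-x\rangle\ge0\ \ \forall y\in P\}$$
is nonempty.

By Minty's lemma [1], $X^*$ is also the set of $x\in P$ with $\langle H(y),x-y\rangle\le0$ for all $y\in P$. In particular, it is closed and convex. We put
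$$L=\operatorname{aff}X^*,\qquad h_y(x)=\langle H(x),y-x\rangle .$$

**Definition 2.** An affine subspace $V\supset L$ is *neutral* if $V=\operatorname{aff}(V\cap P)$ and $h_y(x)=0$ for all $x,y\in V$.

A *reduction chain* of length $\ell$ consists of neutral subspaces $L=W_0\subset W_1\subset\dots\subset W_\ell$ and points $y_1,\dots,y_\ell\in P$ such that, for each $j$, the function $h_{y_j}$

- vanishes on $W_{j-1}$,
- is nonpositive on $W_j\cap P$, and
- is not affine on $W_j$.

The *singularity degree* $\sigma$ is the largest length of a reduction chain.

**Remark 3.** The two descriptions of $X^*$ give $h_y(x)=0$ for $x,y\in X^*$. This polynomial identity extends to $L$, so $L$ is neutral. If $V$ is neutral and contains the origin, then $h_y(x)=\langle H(x),y\rangle$ for $x\in V$. Thus the restriction of $h_y$ to $V$ has degree at most $d$, depends linearly on $y$, and vanishes when $y\in V$.

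The next lemma recovers convexity from monotonicity.

**Lemma 4.** *Let $V$ be neutral, and let $Q$ be a convex set on which $H$ is monotone. For every $y\in Q$, the function $h_y$ is concave on $V\cap Q$.*

*Proof.* Take $x,x'\in V\cap Q$ and put $x_\tau=x+\tau(y-x)$. The function $\tau\mapsto\langle H(x_\tau)-H(x'),x_\tau-x'\rangle$ is nonnegative on $[0,1]$, and it vanishes at $0$ by neutrality. Its derivative at $0$ is therefore nonnegative. Since $\langle H(x'),y-x\rangle=h_y(x')$, this reads
$$h_y(x')\le h_y(x)+\langle H'(x)(y-x),\,x-x'\rangle .$$
The right side is affine in $x'$, and equality holds at $x'=x$. Hence $h_y$ is a pointwise minimum of affine functions on $V\cap Q$. □

For a solution $\bar x$, let $\mathcal C(\bar x)=T_P(\bar x)\cap H(\bar x)^\perp$ be the critical cone, and put
$$\delta(\bar x)=\dim\operatorname{span}\mathcal C(\bar x)-\dim\operatorname{lin}T_P(\bar x).$$

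**Lemma 5.** *Let $\bar x$ be a solution, taken as the origin.*

*(i) Suppose that a reduction chain of length $\ell$ lies in a neutral subspace $V$. Then no nontrivial linear combination of the $h_{y_j}$ is affine on $V$. The vectors $y_j$ are linearly independent modulo $V$, and*
$$n\ge\dim V+\ell\ge\dim L+2\ell .$$

*(ii) $\sigma\le\delta(\bar x)$.*

*(iii) If $H$ is monotone on a ball centered at $\bar x$, then $\sigma=0$.*

*Proof.* (i) Suppose that $\sum c_jh_{y_j}$ is affine on $V$. Restricting it to $W_1,W_2,\dots$ in turn gives $c_1=0,\ c_2=0,\dots$. If $\sum c_jy_j\in V$, then $\sum c_jh_{y_j}$ vanishes on $V$ by Remark 3, so $c=0$. Finally $W_j\ne W_{j-1}$ for each $j$, so $\dim V\ge\dim L+\ell$.

(ii) Take a chain of length $\sigma$ and let $V=W_\sigma$. Since $y_j\in P$ and $h_{y_j}(0)=0$, we have $y_j\in\mathcal C(0)$. Suppose that $y=\sum c_jy_j\in\operatorname{lin}T_P(0)$. Then $\pm\varepsilon y\in P$ for small $\varepsilon>0$. By Lemma 4, $h_y$ is both concave and convex on $V\cap P$, so it is affine on $V$. By (i), $c=0$.

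(iii) Apply Lemma 4 with $Q$ equal to the ball and with the points $\pm\varepsilon y$. It shows that every $h_y$ is affine on every neutral subspace. □

The reciprocal of our exponent will be
$$q=\min\bigl\{E(n-\dim L,\,d),\ (d+1)d^{\sigma}\bigr\}\ \ge\ 2. \tag{4}$$

For the rest of the section, we place the origin in $\operatorname{ri}X^*$ and put $T=T_P(0)$. Fix $\rho>0$ so small that
$$P\cap B_\rho=T\cap B_\rho,\qquad L\cap B_\rho\subset X^*.$$
Choose $z_1,\dots,z_N\in P\cap B_\rho$ that generate the cone $T$, and set
$$\nu(x)=\max_i\,[-\langle H(x),z_i\rangle]_+ .$$
By Remark 3, if $V$ is neutral and $x\in V\cap P$, then $x\in X^*$ if and only if $\nu(x)=0$.

**Lemma 6.** *Let $V\neq L$ be neutral. There is $y\in P$ such that $h_y$ is not identically zero on $V$ and*
$$|h_y(x)|\le C\nu(x)\qquad(x\in V\cap P).\tag{5}$$
*Moreover, $h_y$ vanishes on $L$, and it is either affine on $V$ or nonpositive on $V\cap P$.*

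*Proof.* Write $h_i=h_{z_i}$, and let $I$ be the set of $i$ for which $h_i$ is not identically zero on $V$. Suppose that some $x\in\operatorname{ri}(V\cap P)$ had $h_i(x)>0$ for all $i\in I$. Then a neighborhood of $x$ in $V$ would consist of solutions, which contradicts $V\ne L$. In particular, $I\ne\emptyset$.

The $h_i$ are concave on $V\cap P$. The theorem of the alternative for convex inequalities [19, Theorem 21.1] therefore gives weights $\lambda_i\ge0$, $i\in I$, with sum $1$, such that $\sum\lambda_ih_i\le0$ on $\operatorname{ri}(V\cap P)$. By continuity, this holds on $V\cap P$.

If $\sum\lambda_ih_i$ is not identically zero on $V$, take $y=\sum\lambda_iz_i$. Then $|h_y|=-h_y\le\nu$ on $V\cap P$.

Otherwise, choose $i$ with $\lambda_i>0$ and take $y=z_i$. The identity $\lambda_ih_i=-\sum_{l\ne i}\lambda_lh_l$ shows that $h_i$ is convex as well as concave on $V\cap P$, hence affine on $V$. It also gives $-\nu\le h_i\le\nu/\lambda_i$.

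In both cases (5) shows that $h_y$ vanishes on $X^*$, and hence on $L$. □

We now come to the main step.

**Lemma 7.** *Let $x(t)$, $0\le t<t_0$, be a real analytic curve in $P$ with $x(0)=0$, such that $\operatorname{dist}(x(t),L)/t^\alpha$ has a finite positive limit as $t\downarrow0$. Let $e\ge2\alpha$. Suppose that for every $b>0$ there is $C$ such that, for all small $t>0$,*
$$\langle H(y),x(\tau)-y\rangle\le Ct^e\quad\text{whenever}\quad 0<\tau\le t,\ \ y\in P\cap B_\rho,\ \ \operatorname{dist}(y,L)\le bt^\alpha. \tag{6}$$
*Then $e\le q\alpha$.*

*Proof.* **Step 1: a flag.** Write $x(t)=u(t)+\xi(t)$ with $u(t)\in L$ and $\xi(t)\in L^\perp$. Apply the Gram–Schmidt process to the Taylor coefficients of $\xi$. This gives orthonormal vectors $v_1,\dots,v_k\in L^\perp$, integers $\alpha=\alpha_1<\dots<\alpha_k$ and numbers $c_i>0$ with
$$\xi(t)=\sum_{i=1}^k(c_i+o(1))\,t^{\alpha_i}v_i .$$
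Put $\alpha_0=0$, $\alpha_{k+1}=\infty$ and $V_j=L+\operatorname{span}\{v_1,\dots,v_j\}$. For $u\in L$ and $\zeta\in\mathbb R^k$, define
$$X_t^j(u,\zeta)=u+\sum_{i\le j}\zeta_it^{\alpha_i}v_i\in V_j .$$

We shall use the following principle twice.

> $(*)$ Let $f$ be a polynomial on $V_j$. Suppose that $f(X_t^j(u,\zeta))=O(t^\kappa)$, uniformly for $(u,\zeta)$ in a fixed set with nonempty interior in $L\times\mathbb R^k$. If $i\le j$ and $f|_{V_i}$ is nonzero of degree $p$, then $\kappa\le p\alpha_i$.

Indeed, all norms on the polynomials of bounded degree are equivalent, so every coefficient of $(u,\zeta)\mapsto f(X^j_t(u,\zeta))$ is $O(t^\kappa)$. A monomial of $f|_{V_i}$ contributes a coefficient that is a nonzero constant times a power of $t$ with exponent at most $p\alpha_i$.

**Step 2: a box of approximate solutions.** Let $\varphi_t(x)$ be the supremum of $\langle H(y),x-y\rangle$ over the points $y$ allowed in (6). Every point used as $y$ below lies within $O(t^\alpha)$ of $L$, and we fix $b$ large enough to allow all of them. The function $\varphi_t$ is convex and is nonpositive on $X^*$.

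Let $U=L\cap B_{\rho/4}$. For $u\in U$ and $0<\tau\le t$ with $t$ small, the point $u+\frac12\xi(\tau)$ is the midpoint of $x(\tau)$ and the solution $2u-u(\tau)$. Consequently, the simplex with vertices
$$u,\qquad u+\tfrac12\xi(lt/k)\quad(l=1,\dots,k)$$
lies in $P$, and $\varphi_t\le Ct^e$ on it.

In the coordinates $\zeta$, these vertices converge to $0$ and to the vectors $\frac12\bigl(c_i(l/k)^{\alpha_i}\bigr)_{i\le k}$. The latter are linearly independent, because a generalized Vandermonde matrix is nonsingular. Choose a closed ball $\Omega$ in the interior of the limit simplex. It lies in the open positive orthant, and for small $t$,
$$X_t^k(u,\zeta)\in P\cap B_{\rho/2},\qquad\varphi_t(X_t^k(u,\zeta))\le Ct^e\qquad\text{on }U\times\Omega. \tag{7}$$

The truncated points $X^j_t(u,\zeta)$ also belong to $P$. To see this, let $\langle a,x\rangle\ge0$ be one of the finitely many inequalities defining $T$. Then $a\perp L$. By (7), the first nonzero number among $\langle a,v_1\rangle,\dots,\langle a,v_k\rangle$, if there is one, is positive. So $\langle a,X_t^j\rangle\ge0$ on $U\times\Omega$ for small $t$, and $X^j_t\in T\cap B_\rho\subset P$.

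It follows that $V_j=\operatorname{aff}(V_j\cap P)$ for every $j$. Let $p_0$ be the largest index for which $V_{p_0}$ is neutral. Then $V_0,\dots,V_{p_0}$ are all neutral.

**Step 3: testing inside the box.** Let $y=X_t^k(u,\zeta)$, where $(u,\zeta)$ lies in the product of the concentric balls of half the radii. For a fixed small $c>0$, the points $y'=y\pm ct^{\alpha_i}v_i$ still lie in the box of (7). Hence $\langle H(y),y'-y\rangle\le Ct^e$, which gives
$$\langle H(y),v_i\rangle=O(t^{e-\alpha_i}).$$
In the same way, $\langle H(y),v\rangle=O(t^e)$ for $v\in L$. By $(*)$,
$$\langle H(\cdot),v_i\rangle\not\equiv0\text{ on }V_j\quad\Longrightarrow\quad e\le\alpha_i+d\alpha_j, \tag{8}$$
and the same holds for $v\in L$ in place of $v_i$, with $0$ in place of $\alpha_i$. If $p_0<k$, then $V_{p_0+1}$ is not neutral, and therefore
$$e\le(d+1)\alpha_{p_0+1}. \tag{9}$$

**Step 4: testing along the generators.** Let $x=X_t^k(u,\zeta)$ with $(u,\zeta)\in U\times\Omega$, and let $y=x+t^{e/2}z_i$. Then $y\in T\cap B_\rho\subset P$ for small $t$, and (7) gives $\langle H(y),z_i\rangle\ge-Ct^{e/2}$. Put
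$$\beta_j=\min\{\alpha_{j+1},\,e/2\}.$$
Since $\|y-X_t^j(u,\zeta)\|=O(t^{\beta_j})$ and $H$ is locally Lipschitz,
$$\nu(X_t^j(u,\zeta))=O(t^{\beta_j})\qquad\text{on }U\times\Omega. \tag{10}$$

For $j\le p_0$, let $\ell_j$ be the largest length of a reduction chain whose subspaces are taken from $V_0,\dots,V_j$. We claim that
$$\beta_j\le\alpha d^{\ell_j}\qquad(0\le j\le p_0). \tag{11}$$
This is clear for $j=0$. Let $j\ge1$, and take the point $y$ given by Lemma 6 for $V_j$. Let $i$ be the first index such that $h_y$ is not identically zero on $V_i$, so that $1\le i\le j$. Let $p\le d$ be the degree of $h_y|_{V_i}$. By (5), (10) and $(*)$, we have $\beta_j\le p\alpha_i$. There are three cases.

- If $\alpha_i\ge e/2$, then $\beta_j=e/2=\beta_{i-1}$, and (11) follows by induction.
- If $\alpha_i<e/2$ and $p\le1$, then $\beta_j\le\alpha_i=\beta_{i-1}$, and (11) again follows by induction.
- If $\alpha_i<e/2$ and $p\ge2$, then $h_y$ is not affine on $V_j$, so it is nonpositive on $V_j\cap P$. It vanishes on $V_{i-1}$. Hence $(V_i,y)$ extends every reduction chain taken from $V_0,\dots,V_{i-1}$. Thus $\ell_j\ge\ell_{i-1}+1$, and $\beta_j\le d\beta_{i-1}\le\alpha d^{\ell_j}$.

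**Step 5: counting dimensions.** Put $\ell=\ell_{p_0}$ and $n'=n-\dim L$. By Lemma 5(i),
$$n'\ge p_0+\ell\ge2\ell .$$
Also $\ell\le\sigma$, and $2d^\ell\le E(n',d)$. If $e\le2\alpha d^\ell$, we therefore have $e\le q\alpha$.

Assume now that $e>2\alpha d^\ell$. Then (11) gives $\alpha_{p_0+1}\le\alpha d^\ell<e/2$. In particular $p_0<k$, and (9) yields
$$e\le(d+1)d^\ell\alpha .$$
If $n'>2\ell$, then $(d+1)d^\ell\le E(n',d)$, and again $e\le q\alpha$.

It remains to exclude $n'=2\ell$. In that case $p_0=\ell\ge1$, and the points $y_1,\dots,y_\ell$ of a longest chain span a complement of $V_\ell$. So $v_{\ell+1}=v+\sum c_jy_j$ with $v\in V_\ell$ and $c\ne0$. On $V_\ell$ we have $\langle H(\cdot),v_{\ell+1}\rangle=\sum c_jh_{y_j}$, which is nonzero by Lemma 5(i). Since $\ell_{\ell-1}\le\ell-1$, (11) gives $\alpha_\ell=\beta_{\ell-1}\le\alpha d^{\ell-1}$. Now (8) yields
$$e\le\alpha_{\ell+1}+d\alpha_\ell\le2\alpha d^\ell,$$
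a contradiction. □

We pass from curves to error bounds by the curve selection lemma [20, Proposition 8.1.13]. It states that if $a$ lies in the closure of a semialgebraic set $S$, then there is a real analytic curve $\gamma$ with $\gamma(0)=a$ and $\gamma(t)\in S$ for all small $t>0$.

**Theorem 8.** *Suppose that Assumption 1 holds, and let $q$ be given by (4). Let $D$ be an open ball containing a solution. For $x\in P$, put*
$$\theta(x)=\sup_{y\in P\cap D}\langle H(x),x-y\rangle,\qquad\omega(x)=\operatorname{dist}\bigl(0,H(x)+N_P(x)\bigr).$$

*(i) For all $x\in P$,*
$$\operatorname{dist}(x,X^*)\le C(1+\|x\|)^{d+1}\theta(x)^{1/q}.$$

*(ii) If $X^*\subset D$, then for all $x\in P$,*
$$\operatorname{dist}(x,X^*)\le C\bigl(\theta(x)+\theta(x)^{1/q}\bigr).$$

*(iii) Let $\mu=q-1$ if the solution is unique, and $\mu=q$ otherwise. On every bounded subset of $P$,*
$$\operatorname{dist}(x,X^*)\le C\,\omega(x)^{1/\mu}.$$
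*If $d\ge2$, then $\mu\le E(n,d)-1$.*

*Proof.* We may choose the origin in $D\cap\operatorname{ri}X^*$, and choose $\rho$ so that $B_\rho\subset D$.

(i) The function
$$\varphi(x)=\max_{y\in P\cap B_\rho}\langle H(y),x-y\rangle$$
is convex and semialgebraic. It vanishes at $0$, and $0\le\varphi\le\theta$ on $P$.

We first show that $\operatorname{dist}(x,L)^q\le C\varphi(x)$ on $P\cap B_{\rho_1}$ for some $\rho_1>0$. If this fails, then $(0,0)$ lies in the closure of
$$\{(x,c):\ x\in P,\ c>0,\ \varphi(x)<c\operatorname{dist}(x,L)^q\}.$$
Curve selection gives an analytic curve $x(t)$ in $P$ with $x(0)=0$, such that $\operatorname{dist}(x(t),L)$ has some exact order $t^\alpha$ and $\varphi(x(t))=O(t^{q\alpha+1})$. This contradicts Lemma 7.

For arbitrary $x\in P\setminus\{0\}$, apply the local estimate to $\lambda x$ with $\lambda=\min\{1,\rho_1/\|x\|\}$. Since $\varphi(\lambda x)\le\lambda\varphi(x)$, we obtain
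$$\operatorname{dist}(x,L)\le C(1+\|x\|)\,\theta(x)^{1/q}. \tag{12}$$

Let $\hat x$ be the projection of $x$ onto $L\cap P$. Then $\|\hat x\|\le\|x\|$, and Hoffman's bound [21] gives $\|x-\hat x\|\le C\operatorname{dist}(x,L)$. Since $\langle H(x),x\rangle\ge\langle H(0),x\rangle\ge0$, we have $\langle H(x),z_i\rangle\ge-\theta(x)$. Hence
$$\nu(\hat x)\le\theta(x)+C(1+\|x\|)^{d-1}\operatorname{dist}(x,L). \tag{13}$$

Each $h_{z_i}$ is concave on $L\cap P$ and nonnegative on $X^*$, and $0\in\operatorname{ri}X^*$. So if $h_{z_i}(0)=0$, then $h_{z_i}$ vanishes on $X^*$, and hence on $L$. For the other indices, $h_{z_i}(0)\ge c$ with a fixed $c>0$. By concavity, $\frac{c}{c+\nu(\hat x)}\hat x$ is a solution. Therefore
$$\operatorname{dist}(x,X^*)\le\|x-\hat x\|+\|x\|\,\nu(\hat x)/c .$$
Together with (12) and (13), this proves (i) when $\theta(x)\le1$. When $\theta(x)>1$, (i) follows from $\operatorname{dist}(x,X^*)\le\|x\|$.

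(ii) Choose $\varepsilon>0$ so that the closed $\varepsilon$-neighborhood of the compact set $X^*$ lies in $D$. On that neighborhood the estimate follows from (i).

The finite convex function $\Phi(x)=\sup_{y\in P\cap D}\langle H(y),x-y\rangle$ is nonpositive on $X^*$ and at most $\theta$ on $P$. If $x\in(P\cap D)\setminus X^*$, then $\langle H(x),x-y\rangle>0$ for some $y\in P$. Testing with points of the segment $[x,y]$ close to $x$ gives $\Phi(x)>0$. By compactness, $\Phi\ge c>0$ on $\{x\in P:\operatorname{dist}(x,X^*)=\varepsilon\}$. Convexity along the segment from $\Pi_{X^*}(x)$ to $x$ now gives
$$\theta(x)\ge\Phi(x)\ge(c/\varepsilon)\operatorname{dist}(x,X^*)$$
whenever $x\in P$ and $\operatorname{dist}(x,X^*)\ge\varepsilon$.

(iii) If $w\in H(x)+N_P(x)$ and $y\in P$, then
$$\langle H(y),x-y\rangle\le\langle H(x),x-y\rangle\le\langle w,x-y\rangle. \tag{14}$$
So $\theta\le C\omega$ on bounded subsets of $P$, and (i) gives the estimate with exponent $1/q$.

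Now let $X^*=\{0\}$. It suffices to prove $\|x\|^{q-1}\le C\omega(x)$ near $0$, since the estimate just obtained bounds $\omega$ from below on the rest of a bounded set. If this fails, apply curve selection at $(0,0,0)$ to the set
$$\{(x,w,c):\ x\in P,\ w\in H(x)+N_P(x),\ c>0,\ \|w\|<c\|x\|^{q-1}\}.$$
We obtain curves with $\|x(t)\|$ of exact order $t^\alpha$ and $w(t)=O(t^{(q-1)\alpha+1})$. Since $L=\{0\}$, the points $y$ in (6) have norm $O(t^\alpha)$. By (14), condition (6) holds with $e=q\alpha+1$, contradicting Lemma 7.

Finally, let $d\ge2$. If the solution is unique, then $\mu\le E(n,d)-1$ by (4). Otherwise $\dim L\ge1$, and $\mu\le E(n-1,d)\le E(n,d)-1$. □

## 3. Global Error Bound for the GNCP

We now return to problem (1).

**Assumption 9.**

- (A1) $F(x)=Mx+p$, where $M$ has full row rank.
- (A2) $G$ is a polynomial mapping of degree at most $d$, where $d\ge1$.
- (A3) $\langle F(x)-F(y),G(x)-G(y)\rangle\ge0$ whenever $F(x),F(y)\in\mathcal K$.
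- (A4) Problem (1) has a solution.

The roles of $(F,\mathcal K)$ and $(G,\mathcal K^\circ)$ can be exchanged, since both cones are polyhedral. Put
$$P=\{x:F(x)\in\mathcal K\},\qquad H=M^\top G .$$
Then $F(P)=\mathcal K$ and $\langle H(x),y-x\rangle=\langle G(x),F(y)-F(x)\rangle$. So Assumption 1 holds, and the variational inequality has the same solutions as (1). Let $\sigma$, $q$ and $\mu$ be the associated numbers from Section 2.

**Theorem 10.** *Suppose that Assumption 9 holds.*

*(i) For all $x\in\mathbb R^n$,*
$$\operatorname{dist}(x,X^*)\le C(1+\|x\|)^{2d+1}s(x)^{1/q}.$$

*(ii) If $X^*$ is bounded, then for all $x$ with $F(x)\in\mathcal K$,*
$$\operatorname{dist}(x,X^*)\le C\bigl(s(x)+s(x)^{1/q}\bigr).$$

*(iii) On every bounded subset of $\mathbb R^n$,*
$$\operatorname{dist}(x,X^*)\le C\,r(x)^{1/\mu}.$$

*Here $q\le E(n,d)$, and $\mu\le E(n,d)-1$ if $d\ge2$.*

*Proof.* For $x,y\in P$,
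$$\langle H(x),x-y\rangle\le[F(x)^\top G(x)]_++\|F(y)\|\operatorname{dist}(G(x),\mathcal K^\circ).$$
So $\theta\le Cs$ on $P$ for any fixed ball $D$. Theorem 8(ii) now gives (ii).

For (i), we may assume $s(x)\le1$. Let $M^+$ be a right inverse of $M$, and put $\hat x=x+M^+(\Pi_{\mathcal K}F(x)-F(x))$. Then
$$\hat x\in P,\qquad\|x-\hat x\|\le Cs(x),\qquad s(\hat x)\le C(1+\|x\|)^ds(x).$$
Apply Theorem 8(i) to $\hat x$.

For (iii), let $R=F(x)-\Pi_{\mathcal K}(F(x)-G(x))$ and $\hat x=x-M^+R$. Then $F(\hat x)=\Pi_{\mathcal K}(F(x)-G(x))$, and $R-G(x)$ is normal to $\mathcal K$ at this point. Hence $\hat x\in P$ and
$$M^\top\bigl(G(\hat x)-G(x)+R\bigr)\in H(\hat x)+N_P(\hat x).$$
On bounded sets, both $\omega(\hat x)$ and $\|x-\hat x\|$ are therefore at most $Cr(x)$. Apply Theorem 8(iii). □

On a bounded set, an estimate with a given exponent implies the estimate with any smaller positive exponent. Theorem 10 thus contains the two bounds announced in the Introduction.

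In the linear case, nondegeneracy removes the square root [3, 4]. For nonlinear problems it removes the dependence on the dimension.

**Corollary 11.** *Suppose that Assumption 9 holds. Let $\bar x$ be a solution, with $G(\bar x)=A^\top\lambda_1+B^\top\lambda_2$ and $\lambda_1\ge0$. Let $\delta$ be the number of indices $i$ with $(AF(\bar x))_i=(\lambda_1)_i=0$. Then*
$$q\le(d+1)d^{\delta}.$$
*In particular, $q\le d+1$ if $\bar x$ is nondegenerate, that is, if $AF(\bar x)+\lambda_1>0$. We also have $q\le d+1$ if the inequality in (A3) holds for all $x,y$ near some solution.*

*Proof.* Every $z\in\mathcal C(\bar x)$ satisfies $BMz=0$, and $(AMz)_i=0$ whenever $(\lambda_1)_i>0$. If a vector in $\operatorname{span}\mathcal C(\bar x)$ also satisfies $(AMz)_i=0$ for the $\delta$ degenerate indices, then it lies in $\operatorname{lin}T_P(\bar x)$. Hence $\delta(\bar x)\le\delta$. The assertions follow from (4) and Lemma 5(ii), (iii). □

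Nonpolyhedral constraints can be treated through their Karush–Kuhn–Tucker (KKT) system.

**Corollary 12.** *Let $\Psi:\mathbb R^n\to\mathbb R^n$ be a monotone polynomial mapping, and let $g_1,\dots,g_k$ be convex polynomials, all of degree at most $d$. Consider (1) with $\mathcal K=\mathbb R^n\times\mathbb R^k_+$, with $F$ the identity, and with*
$$G(x,\lambda)=\Bigl(\Psi(x)+\sum_i\lambda_i\nabla g_i(x),\ -g(x)\Bigr).$$
*If a KKT pair exists, then Theorem 10 applies, with $q\le(d+1)d^{\min\{n,k\}}$.*

*Proof.* Convexity of the $g_i$ makes $G$ monotone on $\mathcal K$, and Lemma 5(ii) gives $\sigma\le k$.

Place the origin at a solution, and let $\pi(x,\lambda)=x$. Consider a step $W_{j-1}\subset W_j$ of a reduction chain, with function $h=h_{y_j}$. For $v\in W_j\cap\ker\pi$ we have $\partial_v^2h=0$ on $W_j$, because $G$ is affine in $\lambda$. The Hessian of $h|_{W_j}$ is negative semidefinite on a nonempty open subset of $W_j$, so it annihilates $v$ there. Hence $\partial_vh$ is constant on $W_j$.

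If $\pi W_j=\pi W_{j-1}$, then $W_j=W_{j-1}+(W_j\cap\ker\pi)$, and $h$ would be affine on $W_j$. So $\dim\pi W_j$ increases at every step, and $\sigma\le n$. □

A convergence rate follows by the standard argument for Hölder subregular operators [22].

**Corollary 13.** *Suppose that Assumption 9 holds with $d\ge2$. The proximal point iterates $x^{k+1}=(I+H+N_P)^{-1}x^k$ converge to a solution $x^\infty$, and*
$$\|x^k-x^\infty\|=O\bigl(k^{-1/(2\mu-2)}\bigr).$$

*Proof.* Here $\mu\ge2$. By [23], the iterates converge to a solution and satisfy
$$\|x^{k+1}-y\|^2+\|x^{k+1}-x^k\|^2\le\|x^k-y\|^2\qquad(y\in X^*).$$
Also $\omega(x^{k+1})\le\|x^{k+1}-x^k\|$. Put $a_k=\operatorname{dist}(x^k,X^*)^2$. Theorem 8(iii) gives $a_{k+1}+ca_{k+1}^\mu\le a_k$ with $c>0$, and hence $a_k=O(k^{-1/(\mu-1)})$. The displayed inequality also gives $\|x^k-x^\infty\|\le2\sqrt{a_k}$. □

## 4. Sharpness and Comparison with Existing Error Bounds

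We first show that both exponents are attained, already by classical complementarity problems with a unique solution.

**Theorem 14.** *Let $n\ge1$, $d\ge2$ and $k=\lfloor n/2\rfloor$. There is a problem satisfying Assumption 9, with $F(x)=x$, $\mathcal K=\mathbb R^n_+$ and $X^*=\{0\}$, together with a curve $x(t)\to0$, such that for all small $t>0$,*
$$\|x(t)\|\ge t,\qquad s(x(t))=d^k\,t^{E(n,d)},\qquad r(x(t))=d^k\,t^{E(n,d)-1}.$$

*Proof.* For $n=1$, take $G(x)=x^d$ and $x(t)=t$.

Let $n\ge2$. Write $x=(u,\lambda)$, where $\lambda=(\lambda_1,\dots,\lambda_k)$ and $u=(u_0,\dots,u_{n-k-1})$. Define
$$\mathcal L(u,\lambda)=\sum_{i=1}^k\lambda_iu_{i-1}^d-\sum_{i=1}^{k-1}\lambda_iu_i+\begin{cases}u_k^{d+1}/(d+1)-\lambda_ku_k,&n=2k+1,\\[2pt]-\lambda_k^2/2,&n=2k,\end{cases}$$
and let $G=(\nabla_u\mathcal L,-\nabla_\lambda\mathcal L)$. This mapping has degree $d$. On $\mathbb R^n_+$, the function $\mathcal L$ is convex in $u$ and concave in $\lambda$, so $G$ is monotone there. A direct computation gives
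$$x^\top G(x)=(d-1)\sum_{i=1}^k\lambda_iu_{i-1}^d+\begin{cases}u_k^{d+1},&n=2k+1,\\ \lambda_k^2,&n=2k.\end{cases}$$

The origin is a solution. At any solution, the last term above vanishes. The inequalities $-\nabla_\lambda\mathcal L\ge0$ then force $u_{k-1}=\dots=u_0=0$ in turn, and $\nabla_u\mathcal L\ge0$ forces $\lambda=0$. So $X^*=\{0\}$.

Now put
$$u_i=t^{d^i},\qquad\lambda_k=\begin{cases}t^{d^{k+1}},&n=2k+1,\\ t^{d^k},&n=2k,\end{cases}\qquad\lambda_i=d\,\lambda_{i+1}u_i^{d-1}\quad(1\le i<k).$$
Every component of $G(x(t))$ vanishes except the one belonging to $u_0$. That component equals
$$d\,\lambda_1u_0^{d-1}=d^k\lambda_k\prod_{i=0}^{k-1}u_i^{d-1}=d^k\lambda_k\,t^{d^k-1}=d^k\,t^{E(n,d)-1}.$$
Thus $x(t)$ and $G(x(t))$ are nonnegative. Since $u_0=t$ and $r(x)=\|\min\{x,G(x)\}\|$, the formulas follow. □

For $n=2k+1$, Lemma 5(i) and Theorem 10 force $\sigma=k$ in this example. So the bound $(d+1)d^\sigma$ is also attained for every value of $\sigma$.

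The next two examples concern the hypotheses of Theorem 10.

**Example 15.** For unbounded $X^*$, the weight in Theorem 10(i) cannot be omitted, even if $d=2$ and a nondegenerate solution exists. Let $\mathcal K=\mathbb R\times\mathbb R_+\times\mathbb R$, $F(x)=x$ and
$$G(x)=(2x_1x_2-x_3,\ -x_1^2,\ x_1).$$
This is the saddle mapping of $x_2x_1^2-x_3x_1$, so it is monotone on $\mathcal K$. The solution set is $\{0\}\times\mathbb R_+\times\{0\}$, and the solutions with $x_2>0$ are nondegenerate. At $x=(t,\,1/(2t),\,1)$ we have $s(x)=O(t)$ as $t\downarrow0$, while $\operatorname{dist}(x,X^*)\ge1$. Hence the global bound of [2] has no unweighted analogue for all quadratic mappings that are monotone on the cone.

**Example 16.** The rank condition in (A1) cannot be omitted. Let $\mathcal K=\mathbb R^{2n}$, $F(x)=(x,0)$ and $G(x)=(0,g(x))$, where
$$g(x)=(x_2-x_1^d,\ \dots,\ x_n-x_{n-1}^d,\ x_n^d).$$
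Conditions (A2)–(A4) hold, and $X^*=\{0\}$. On the curve $x_i=t^{d^{i-1}}$, both residuals equal $t^{d^n}$. For $n\ge3$ and $d\ge2$, we have $d^n>E(n,d)$.

Our bounds apply the root to the infeasibility terms as well as to the gap, as [2] does. Theorems 13 and 24 of [7] apply it only to the gap. The following example shows that this is not possible.

**Example 17.** Let $\mathcal K=\mathbb R^2_+$, $F(x)=x$ and $G(x)=(x_1,\,x_2+1)$. This pair is affine and strongly monotone, and $X^*=\{0\}$. At $x=(t,-2t^2)$ with $0<t<1/2$, we have $G(x)\ge0$ and $F(x)^\top G(x)<0$. The right sides of the two estimates in [7] are therefore constant multiples of $2t^2$, whereas $\operatorname{dist}(x,X^*)\ge t$.

## 5. Conclusion

For solvable GNCPs with one surjective affine mapping and one polynomial mapping of degree at most $d\ge2$, monotone in the sense of (A3), the optimal worst-case exponents on bounded sets are $1/E(n,d)$ for $s$ and $1/(E(n,d)-1)$ for $r$. Their exponential dependence on $n$ can occur only when every solution is degenerate and monotonicity fails in every neighborhood of every solution.

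Three questions remain open. The first is the optimal exponent when both $F$ and $G$ are nonlinear. The second is the smallest admissible weight in Theorem 10(i). The third is whether $\mu=q-1$ is valid for each individual problem with more than one solution.
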